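\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\WD}{\mathsf{WD}}
\newcommand{\UWD}{\mathsf{UWD}}
\newcommand{\Dens}{\mathsf{D}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clip}{clip}
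\DeclareMathOperator{\Cov}{Cov}

\title{The Sharp Bias Exponent of Constant Stepsize Stochastic Approximation under Poisson--G\^ateaux Regularity Is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case stationary bias of stochastic approximation (SA) with constant stepsize $\alpha$ and decision-dependent Markovian noise under the local Poisson--G\^ateaux condition $\WD^*$ of Hadavi, Mou, Samsonov and Wai. The setting is theirs: a smooth update, a strongly monotone mean field, noise with four moments, and kernels on a compact space that contract in Wasserstein distance and are Lipschitz in the decision. They state that the bias is $\cO(\alpha)$. We show that this is false and that the sharp order is $\alpha^{3/4}$. Strengthening $\WD^*$ to an expansion of order $r\ge2$ gives the sharp order $\alpha^{1-1/(2r)}$, and even analyticity gives only $\alpha\log(1/\alpha)$. If the expansion is required uniformly over Lipschitz observables, the sharp order is $\alpha\log(1/\alpha)$ for $r=2$ and $\alpha$ for every $r>2$. The lower bounds above order $\alpha$ hold for scalar recursions driven by chains with transition densities between $1/2$ and $3/2$. For one such recursion, no fixed Richardson--Romberg scheme has bias $o(\alpha^{3/4})$. Finally, under $\WD^*$ and with nondegenerate noise covariance, we compute the bias up to $\cO(\alpha\log(1/\alpha))$ from a Gaussian average of the mean field.
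\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic approximation (SA) \citep{robbins1951} looks for the root $\theta^*$ of a mean field $\bar g:\R^d\to\R^d$ that can only be sampled. The noise is called decision-dependent when the samples come from a Markov kernel $P_\theta$ controlled by the current iterate. The mean field is then $\bar g(\theta)=\int g(\theta,x)\,\pi_\theta(\rmd x)$, where $\pi_\theta$ is the invariant law of $P_\theta$ on a state space $\X$. With a constant stepsize $\alpha$, the algorithm reads
\begin{equation}
\label{eq:sa}
X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad
\theta_{k+1}=\theta_k+\alpha\bigl(g(\theta_k,X_{k+1})+\xi_{k+1}(\theta_k)\bigr),
\end{equation}
where the $\xi_k$ are centered i.i.d.\ random fields. Averaging the iterates reduces their fluctuations, but it does not affect the stationary bias
\[
\Bias(\alpha):=\E[\theta_0]-\theta^*,\qquad (\theta_0,X_0)\ \text{drawn from an invariant law of \eqref{eq:sa}}.
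\]

For smooth updates and exogenous noise, the bias is of order $\alpha$ \citep{dieuleveut2020,huo2022,huo2024}. \citet{allmeier2024} obtained the same order for decision-dependent chains with finitely many states and $C^4$ transition probabilities. To reach general state spaces and non-smooth kernels, \citet{hadavi2026} proposed a much lighter hypothesis. Let $h$ solve the Poisson equation for $g(\theta^*,\cdot)$ and $P_{\theta^*}$. Their condition $\WD^*$ asks that
\begin{equation}
\label{eq:wd}
(P_{\theta^*+v}-P_{\theta^*})h(x)=\Lambda(x)v+\cO(\|v\|^2)\quad\text{as }v\to0,\text{ uniformly in }x,
\end{equation}
with $\Lambda$ bounded. The condition is local, and it involves a single observable. Their Theorem~4.4 states that it implies $\Bias(\alpha)=\cO(\alpha)$ for Wasserstein-contractive kernels.

This paper determines what \eqref{eq:wd} and its natural strengthenings imply. Locality turns out to be harmless, but the restriction to one observable is not. The left side of \eqref{eq:wd} is Lipschitz in $x$, and interpolation then makes $\Lambda$ H\"older continuous with exponent $1/2$, and in general no better. When $\theta$ moves by $v$, the law $\pi_\theta$ moves by order $\|v\|$ in Wasserstein distance, so the average of $\Lambda$ can move by $\|v\|^{1/2}$. The mean field can therefore contain a term of size $\|v\|^{3/2}$, although $g$ is smooth and the remainder in \eqref{eq:wd} is quadratic. At the stationary scale $\|v\|\approx\sqrt\alpha$, this term has size $\alpha^{3/4}$.

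\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Regularity of $\theta\mapsto P_\theta f$ at $\theta^*$ & Observables $f$ & Sharp order of the bias\\
\midrule
Order $2$ (this is $\WD^*$) & $h$ only & $\alpha^{3/4}$\\
Order $r\ge2$ & $h$ only & $\alpha^{1-1/(2r)}$\\
Order $r\ge2$, with $C^s$ densities on a torus & $h$ only & $\alpha^{1-1/(2r(1+s))}$\\
Analytic & $h$ only & $\alpha\log(1/\alpha)$\\
Order $2$ & all Lipschitz $f$ & $\alpha\log(1/\alpha)$\\
Order $r>2$ & all Lipschitz $f$ & $\alpha$\\
\bottomrule
\end{tabular}
\caption{Worst-case bias under Assumptions~\ref{ass:g}--\ref{ass:markov}. The conditions are stated in Definition~\ref{def:wd}.}
\label{tab:rates}
\end{table}

Under the standing assumptions of Section~\ref{sec:prelim}, our contributions are the following.
\begin{itemize}[noitemsep,leftmargin=*]
\item We give a clipped state dynamics that satisfies every hypothesis of \citet[Theorem~4.4]{hadavi2026} and whose bias is asymptotic to an explicit positive multiple of $\alpha^{3/4}$ (Example~\ref{ex:clip}).
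\item We prove all the upper bounds in Table~\ref{tab:rates} (Theorem~\ref{thm:upper}) and show that each is attained (Theorem~\ref{thm:lower}). In particular, no finite order of smoothness of $\theta\mapsto P_\theta h$ restores the order $\alpha$, and neither does analyticity. We give three local conditions that do restore it.
\item Under $\WD^*$ and with nondegenerate noise covariance, we obtain a formula for the bias with error $\cO(\alpha\log(1/\alpha))$ (Theorem~\ref{thm:formula}). It rests on a Gaussian approximation of the stationary law for decision-dependent noise (Proposition~\ref{prop:gauss}).
\item For each of the first three rows of the table, we construct one system on which no Richardson--Romberg scheme with fixed nodes and weights improves the order (Theorem~\ref{thm:rr}).
\end{itemize}

\paragraph{Related Work.}
For exogenous noise, a mean field that is not differentiable at its root can produce a bias of order $\sqrt\alpha$. This was shown by \citet{zhang2024} for i.i.d.\ noise and by \citet{zhang2026} for Markovian noise. The latter paper also gives an optimal Gaussian approximation when the mean field has a quadratic Taylor remainder; see \citet{wang2026} and \citet{seo2026} for related bounds with additive exogenous noise. Our examples lie between these two regimes. Taylor remainders of order $1+\lambda$ are a classical hypothesis in SA \citep{polyak1992}. What is new here is that decision dependence creates such remainders under $\WD^*$, even when $g$ is affine in $\theta$, and that their worst size can be identified.

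The loss of regularity in $x$ caused by differentiating a kernel in $\theta$ is familiar from linear response theory \citep{gouezel2006,hairer2010}. \citet{hairer2010} prove differentiability of stationary averages from a spectral gap on Lipschitz-type functions, and our expansion of the mean field starts from the same resolvent identity. The use of Poisson equations in SA follows \citet{benveniste1990}.

\paragraph{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum over $\X$, and $W_p$ for the Wasserstein distances on $\X$. Primes on $g$ denote derivatives in $\theta$. We abbreviate $P_*=P_{\theta^*}$, $\pi_*=\pi_{\theta^*}$, $g_*=g(\theta^*,\cdot)$, $g_*'=g'(\theta^*,\cdot)$ and $\Delta_k=\theta_k-\theta^*$. Conditional expectation given $(\theta_0,X_0)$ is $\E_0$. Positive constants $c,C$ may depend on the system but not on $\alpha$. A function $f$ has modulus $\omega$ if $\|f(x)-f(x')\|\le\omega(d_\X(x,x'))$. We set $\ell(\delta)=\delta\log(e+1/\delta)$, which is concave and increasing.

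\section{Preliminaries and Problem Setup}
\label{sec:prelim}

The state space $(\X,d_\X)$ is a compact metric space of diameter $D$. We call a system $(g,P,\xi)$ \emph{admissible} if it satisfies the next four assumptions.

\begin{assumption}
\label{ass:g}
The map $g$ is $C^3$ in $\theta$. For $i\in\{0,1,2\}$ we have $\|g^{(i+1)}\|\le L_1$ and
\[
\|g^{(i)}(\theta,x)-g^{(i)}(\theta',x')\|\le L_1\bigl(\|\theta-\theta'\|+d_\X(x,x')\bigr).
\]
Moreover, $\|g(\theta,x)\|\le L_1(1+\|\theta-\theta^*\|)$.
\end{assumption}

\begin{assumption}
\label{ass:mono}
The mean field is $L_1$-Lipschitz, and $\langle\theta-\theta',\bar g(\theta)-\bar g(\theta')\rangle\le-\mu\|\theta-\theta'\|^2$ with $\mu>0$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
The fields $\xi_k$ are i.i.d.\ and centered, and $\xi_{k+1}$ is independent of the past and of $X_{k+1}$. They satisfy $\E\|\xi_1(\theta)\|^4\le L_2(1+\|\theta-\theta^*\|^4)$ and $\E\|\xi_1(\theta)-\xi_1(\theta')\|^2\le L_\xi^2\|\theta-\theta'\|^2$.
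\end{assumption}

\begin{assumption}
\label{ass:markov}
There are $\rho\in(0,1]$ and $L_P<\infty$ such that, for all $\theta,\theta',x,x'$,
\[
W_2\bigl(P_\theta(x,\cdot),P_{\theta'}(x',\cdot)\bigr)\le(1-\rho)\,d_\X(x,x')+L_P\|\theta-\theta'\|.
\]
\end{assumption}

These are Assumptions~2.1--2.4 of \citet{hadavi2026}, with the fourth moment that their bias proof uses. We have made the joint Lipschitz continuity of $g$ and the independence of $\xi_{k+1}$ explicit. We solve Poisson equations at the root with the operator
\[
\cR f:=\sum_{n\ge0}(P_*^nf-\pi_*f).
\]

\begin{lemma}
\label{lem:poisson}
Let Assumption~\ref{ass:markov} hold, and let $\omega(\delta)$ be either $\delta^\beta$ with $0<\beta\le1$ or $\ell(\delta)$. If $f$ has modulus $C\omega$, then the series $\cR f$ converges uniformly and $(I-P_*)\cR f=f-\pi_*f$. Moreover, for some $C'$, the function $\cR f$ has modulus $C'\omega$ and
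\[
\|(P_{\theta^*+v}-P_*)\cR f\|_\infty\le C'\omega(\|v\|)\qquad\text{for all }v\in\R^d.
\]
\end{lemma}

The proof is in Appendix~\ref{app:poisson}. Throughout, we put
\[
h:=\cR g_*,\qquad q:=P_*h.
\]
Both functions are Lipschitz, and $g_*=h-q$ because $\bar g(\theta^*)=0$.

\begin{definition}
\label{def:wd}
Let $r\ge2$ be real and $t_0>0$. A Lipschitz function $f$ has a \emph{response of order $r$ with constant $K$} if there are polynomials $T_f(\cdot,x)$ of degree less than $r$ such that
\[
\sup_{x\in\X}\|(P_{\theta^*+v}-P_*)f(x)-T_f(v,x)\|\le K\|v\|^r\qquad\text{for }\|v\|\le t_0.
\]
We consider the following conditions, each for some $t_0$ and $K$.
\begin{itemize}[noitemsep,leftmargin=*]
\item $\WD_r$: the function $h$ has a response of order $r$.
\item $\WD_{\rm an}$: the maps $v\mapsto(P_{\theta^*+v}-P_*)h(x)$ extend holomorphically to $\{v\in\mathbb C^d:\|v\|<4t_0\}$, and the extensions are bounded uniformly in $x$.
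\item $\UWD_r$: every real Lipschitz $f$ has a response of order $r$ with constant $K\Lip(f)$.
\item $\Dens_s$, for $s>0$: the space $\X$ is a torus $\T^m$, where $\T=\R/2\pi\mathbb Z$, and $P_\theta(x,\cdot)$ has a density whose $C^s$ norm is bounded uniformly in $(\theta,x)$. The condition $\Dens_0$ imposes nothing.
\end{itemize}
Here $C^s$ is the H\"older space $C^{k,s-k}$ with $k=\lceil s\rceil-1$. We write $\Lambda(x)$ for the linear part of $T_h(\cdot,x)$.
\end{definition}

The condition $\WD_2$ is \eqref{eq:wd}, and we call it $\WD^*$. \citet{hadavi2026} also require $\Lambda$ to be bounded and $\pi_*(\Lambda+g_*')$ to be invertible. Lemmas~\ref{lem:holder} and~\ref{lem:meanfield} show that both properties are automatic.

\subsection{Relation to Prior Works}

The proof of \citet[Theorem~4.4]{hadavi2026} reduces the kernel's contribution to the bias to the term $\E[(\Lambda(X_0)-\pi_*\Lambda)\Delta_0]$. It bounds this term by their Lemma~4.3, which concerns Lipschitz functions of the state. However, $\WD^*$ does not make $\Lambda$ Lipschitz, and our examples show that the conclusion itself fails. The issue cannot arise in \citet{allmeier2024}, since every function on a finite state space is Lipschitz.

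We prove all the moment estimates that we need. Our upper bounds hold for every invariant law of \eqref{eq:sa}, so they require neither uniqueness of that law nor a small sensitivity $L_P$. In our lower bounds the invariant law is unique, and $L_P$ can be taken arbitrarily small.

\section{Basic Properties of the Stationary Process}
\label{sec:basic}

From now on, $(\theta_k,X_k)_{k\ge0}$ is any stationary version of \eqref{eq:sa}. Constants do not depend on which version is chosen.

\subsection{Moment Bounds}

\begin{lemma}
\label{lem:moments}
For an admissible system and all sufficiently small $\alpha$, an invariant law exists, and every invariant law satisfies
\[
\E\|\Delta_0\|^4\le C\alpha^2,\qquad \|\E\,\bar g(\theta_0)\|\le C\alpha\log(1/\alpha).
\]
\end{lemma}

The proof is in Appendix~\ref{app:moments}. The quantity $\E\,\bar g(\theta_0)$ is the target bias of \citet{lauand2023}. Its smallness shows that any bias much larger than $\alpha\log(1/\alpha)$ must come from the nonlinearity of $\bar g$.

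\subsection{Regularity of the Response and of the Mean Field}

The exponents in Table~\ref{tab:rates} come from the following interpolation inequality of Landau--Kolmogorov type.

\begin{lemma}
\label{lem:holder}
For an admissible system, each of $\WD_r$, $\UWD_r$ and $\WD_{\rm an}$ implies $\WD^*$. The function $\Lambda$ is bounded. It has modulus $C\delta^{1-1/r}$ under $\WD_r$ or $\UWD_r$, and modulus $C\ell(\delta)$ under $\WD_{\rm an}$.
\end{lemma}

\paragraph{Proof Sketch.}
Take $r=2$ and two states at distance $\delta$. The left side of \eqref{eq:wd} differs between them by at most $C\delta$. Hence $t\|\Lambda(x)-\Lambda(x')\|\le C(\delta+t^2)$ for small $t$, and we choose $t$ of order $\sqrt\delta$. \hfill$\square$

\medskip
Define
\[
A:=\Lambda+P_*g_*',\qquad J:=\pi_*A,\qquad m(v):=\pi_{\theta^*+v}A-J.
\]

\begin{lemma}
\label{lem:meanfield}
For an admissible system satisfying $\WD^*$, uniformly over $v,v'\in\R^d$,
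\begin{equation}
\label{eq:meanfield}
\bar g(\theta^*+v)=Jv+m(v)v+\cO(\|v\|^2),\qquad \|m(v)-m(v')\|\le C\|v-v'\|^{1/2}.
\end{equation}
In particular, $J$ is the Jacobian of $\bar g$ at $\theta^*$, and $\langle v,Jv\rangle\le-\mu\|v\|^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:response}.

\subsection{Gaussian Approximation}

The long-run noise covariance at the root is
\[
\Sigma:=\Cov\bigl(\xi_1(\theta^*)\bigr)+\pi_*\bigl(hh^\top-qq^\top\bigr).
\]
Let $M$ solve $JM+MJ^\top+\Sigma=0$, let $Z\sim\mathcal N(0,M)$, and put $Y_k:=\Delta_k/\sqrt\alpha$.

\begin{proposition}
\label{prop:gauss}
Consider an admissible system satisfying $\WD^*$ and $\Sigma\succ0$. For all sufficiently small $\alpha$,
\[
|\E f(Y_0)-\E f(Z)|\le C\alpha^{1/4}
\]
uniformly over the functions $f:\R^d\to\R$ that satisfy
\begin{equation}
\label{eq:class}
|f(y)-f(y')|\le(1+\|y\|+\|y'\|)\,\|y-y'\|^{1/2}.
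\end{equation}
In particular, $Y_0$ converges in distribution to $Z$ as $\alpha\downarrow0$.
\end{proposition}

The proof, in Appendix~\ref{app:gauss}, uses the generator form of Stein's method \citep{barbour1990,gotze1991}; see \citet{gallouet2018} for Stein equations with H\"older data. As in \citet{seo2026}, Poisson equations correct the noise and its conditional covariance. A further one is needed here for the H\"older drift coefficient $A$.

\section{Bias Characterization}
\label{sec:bias}

\subsection{Upper Bounds}

\begin{theorem}
\label{thm:upper}
Consider an admissible system. The following bounds hold for all sufficiently small $\alpha$ and every invariant law.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under $\WD_r$ and $\Dens_s$, with $r\ge2$ and $s\ge0$,
\[
\|\Bias(\alpha)\|\le C\alpha^{1-\frac1{2r(1+s)}}.
\]
In particular, $\WD^*$ alone gives $\|\Bias(\alpha)\|\le C\alpha^{3/4}$.
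\item Under either $\WD_{\rm an}$ or $\UWD_2$, we have $\|\Bias(\alpha)\|\le C\alpha\log(1/\alpha)$.
\item We have $\|\Bias(\alpha)\|\le C\alpha$ in each of the following cases:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\UWD_r$ holds for some $r>2$;
\item $\WD^*$ holds and $\Lambda$ is Lipschitz;
\item $\WD^*$ holds and $\sup_x\|P_{\theta^*+v}(x,\cdot)-P_*(x,\cdot)\|_{\rm TV}=\cO(\|v\|)$ as $v\to0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
Stationarity and the Poisson equation for $g_*$ give $\E[A(X_0)\Delta_0]=\cO(\alpha)$. To replace $A$ by its mean $J$, we solve a second Poisson equation. This leads to
\begin{equation}
\label{eq:master}
\|\Bias(\alpha)\|\le C\alpha+C\,\E\bigl[\|\Delta_0\|\,\kappa(\Delta_0)\bigr],\qquad
\kappa(v):=\|(P_{\theta^*+v}-P_*)\cR\Lambda\|_\infty.
\end{equation}
The bias is thus controlled by the response of a second observable, $\cR\Lambda$, which may be rougher than $h$. Each hypothesis of the theorem yields a bound on $\kappa$. The details are in Appendix~\ref{app:upper}. \hfill$\square$

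\medskip
Case (c)(ii) is the repair suggested by the original proof. Case (c)(iii) is often easier to check. Its total variation bound holds for clipped or projected dynamics with nondegenerate Gaussian innovations and coefficients uniformly Lipschitz in $\theta$. It also holds for Metropolis--Hastings kernels with a fixed proposal and a potential uniformly Lipschitz in $\theta$. For these versions of the examples in \citet{hadavi2026}, the order $\alpha$ therefore survives whenever the system is admissible and satisfies $\WD^*$.

\subsection{A Formula for the Leading Term}

\begin{theorem}
\label{thm:formula}
For an admissible system satisfying $\WD^*$ and $\Sigma\succ0$, and for every invariant law,
\begin{equation}
\label{eq:formula}
\Bias(\alpha)=-J^{-1}\,\E\,\bar g\bigl(\theta^*+\sqrt\alpha\,Z\bigr)+\cO\bigl(\alpha\log(1/\alpha)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put $f_\alpha(y)=\alpha^{-1/4}m(\sqrt\alpha\,y)\,y$. By \eqref{eq:meanfield} and $m(0)=0$,
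\[
\|f_\alpha(y)-f_\alpha(y')\|\le C\|y-y'\|^{1/2}\|y\|+C\|y'\|^{1/2}\|y-y'\|.
\]
So each coordinate of $f_\alpha$ satisfies \eqref{eq:class} up to a constant factor independent of $\alpha$. Lemmas~\ref{lem:moments} and~\ref{lem:meanfield} give
\begin{align*}
\E\,\bar g(\theta_0)&=J\,\Bias(\alpha)+\alpha^{3/4}\,\E f_\alpha(Y_0)+\cO(\alpha),\\
\E\,\bar g(\theta^*+\sqrt\alpha\,Z)&=\alpha^{3/4}\,\E f_\alpha(Z)+\cO(\alpha).
\end{align*}
The two terms involving $f_\alpha$ differ by $\cO(\alpha)$, by Proposition~\ref{prop:gauss}. The left side of the first line is $\cO(\alpha\log(1/\alpha))$, by Lemma~\ref{lem:moments}. Subtracting proves \eqref{eq:formula}.
\end{proof}

The formula identifies the leading term whenever the bias is much larger than $\alpha\log(1/\alpha)$. The next example shows that this happens.

\begin{example}[Clipped state dynamics with bias $\alpha^{3/4}$]
\label{ex:clip}
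Let $d=1$, $\X=[0,1]\times[-1,1]$ and $g(\theta,x)=-\theta+x_2$, and let the $\xi_k$ be standard Gaussian variables. Write $\clip(t,a,b)=\min\{\max\{t,a\},b\}$. For $0<\varepsilon\le1/4$, update the state $X_k=(X_{k,1},X_{k,2})$ by
\[
X_{k+1}=\varepsilon\bigl(\clip(\theta_k,0,1),\ F(\theta_k,X_{k,1})\bigr),\qquad F(\theta,z):=\clip(\theta\sqrt z,-z,z).
\]
The function $F$ is $1$-Lipschitz in each argument on $\R\times[0,1]$. Hence Assumption~\ref{ass:markov} holds with $1-\rho=\varepsilon$ and $L_P=\sqrt2\,\varepsilon$. The mean field is
\[
\bar g(\theta)=-\theta+\varepsilon F\bigl(\theta,\varepsilon\clip(\theta,0,1)\bigr),
\]
which equals $-\theta+\varepsilon^{3/2}\theta_+^{3/2}$ for $\theta\le\varepsilon$. The system is admissible with $\theta^*=0$, $L_1=2$ and $\mu=1/2$.

The kernel $P_0$ sends every state to the origin, so $h(x)=x_2$ and $(P_\theta-P_0)h(x)=\varepsilon F(\theta,x_1)$. Since
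\[
|F(\theta,z)-\theta\sqrt z|=(|\theta|\sqrt z-z)_+\le\theta^2/4,
\]
the condition $\WD^*$ holds with $\Lambda(x)=\varepsilon\sqrt{x_1}$. Here $\pi_*\Lambda=0$, $J=-1$ and $\Sigma=1$.

Run two copies with the same noise and $\alpha\le1$. The quantity $|\theta_k-\theta_k'|+\alpha|X_{k,1}-X_{k,1}'|$ contracts by the factor $1-\alpha/2$ at each step, and $X_{k+1,2}$ is a Lipschitz function of $(\theta_k,X_{k,1})$. The invariant law is therefore unique, and all hypotheses of \citet[Theorem~4.4]{hadavi2026} hold. Yet Theorem~\ref{thm:formula}, with $Z\sim\mathcal N(0,1/2)$, gives
\[
\Bias(\alpha)=\frac{\Gamma(5/4)}{2\sqrt\pi}\,\varepsilon^{3/2}\,\alpha^{3/4}+\cO\bigl(\alpha\log(1/\alpha)\bigr).
\]
To make this bias negligible against a sampling error $n^{-1/2}$, one needs $\alpha=o(n^{-2/3})$ instead of $\alpha=o(n^{-1/2})$.
\end{example}

\section{Matching Lower Bounds}
\label{sec:lower}

The state update in Example~\ref{ex:clip} is deterministic, but this is not the cause of the large bias. We now attain every rate above $\alpha$ with small perturbations of i.i.d.\ uniform sampling on the circle.

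\subsection{A Family of Kernels on the Circle}

Fix integers $2\le N_1<N_2<\cdots$ and $C^1$ functions $a_j,w_j:\R\to\R$ that vanish at $0$ and satisfy
\begin{equation}
\label{eq:summable}
K_0:=\sup_{\theta}\sum_{j\ge1}\Bigl(|a_j(\theta)|+|w_j(\theta)|+\frac{|a_j'(\theta)|+|w_j'(\theta)|}{N_j}\Bigr)<\infty.
\end{equation}
Let $0<\varepsilon\le1/(4K_0)$. The associated \emph{circle system} has $d=1$, $\X=\T$, $g(\theta,x)=-\theta+\cos x$ and standard Gaussian $\xi_k$. Its transition density with respect to the uniform law is
\begin{equation}
\label{eq:density}
\begin{aligned}
p_\theta(x,y)&:=1+\varepsilon\sum_{j\ge1}a_j(\theta)\cos(N_jy)+\varepsilon H(\theta,x)\cos y,\\
H(\theta,x)&:=\sum_{j\ge1}\frac{w_j(\theta)}{N_j}\cos(N_jx).
\end{aligned}
\end{equation}
The first sum writes $\theta$ into high frequencies of the next state. These are orthogonal to $\cos y$, so $\WD_r$ places no restriction on them. One step later, $H$ transfers them to the frequency that drives the update. The result is the term
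\[
b(\theta):=\frac{\varepsilon^2}4\sum_{j\ge1}\frac{a_j(\theta)w_j(\theta)}{N_j}.
\]

\begin{lemma}
\label{lem:circle}
A circle system is admissible with $\theta^*=0$, $L_1=2$, $\mu=1/2$, $1-\rho=2\varepsilon K_0$ and $L_P=4\varepsilon K_0$. Its transition densities lie in $[1/2,3/2]$, and its invariant law is unique for small $\alpha$. Moreover,
\[
h=\cos,\qquad (P_\theta-P_0)h=\tfrac\varepsilon2H(\theta,\cdot),\qquad \bar g(\theta)=-\theta+b(\theta),\qquad
\Bias(\alpha)=\E\,b(\theta_0)+\cO(\alpha).
\]
If $\WD^*$ holds, then $Y_0$ converges in distribution to $\mathcal N(0,3/4)$.
\end{lemma}

\begin{theorem}
\label{thm:lower}
The bounds of Theorem~\ref{thm:upper} are sharp. In each case below, the inequality holds for all sufficiently small $\alpha$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $r\ge2$ and $s\ge0$, there is a circle system satisfying $\WD_r$ and $\Dens_s$ with
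\[
\Bias(\alpha)\ge c\,\alpha^{1-\frac1{2r(1+s)}}.
\]
\item There is a circle system satisfying $\WD_{\rm an}$, and another satisfying $\UWD_2$, with $\Bias(\alpha)\ge c\,\alpha\log(1/\alpha)$.
\item There is an admissible system with a one-point state space and $\Bias(\alpha)\ge c\,\alpha$.
\end{enumerate}
In (a) and (b), $\varepsilon$ can be taken arbitrarily small.
\end{theorem}

Part (c) is well known \citep{dieuleveut2020} and is included to complete the table. The proofs are in Appendix~\ref{app:lower}. For a circle system, the one-step mean $-\theta+\frac\varepsilon2H(\theta,x)$ is strongly monotone with constant $1/2$. For small $\varepsilon$, these systems therefore also satisfy the monotonicity and sensitivity hypotheses of the weak convergence theorem of \citet{hadavi2026}.

\subsection{Limits of Richardson--Romberg Extrapolation}

A bias asymptotic to a constant times $\alpha^{3/4}$, as in Example~\ref{ex:clip}, can be reduced by extrapolation with weights matched to that exponent. In general, no fixed choice of weights works.

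\begin{theorem}
\label{thm:rr}
For every $r\ge2$ and $s\ge0$, there is a circle system satisfying $\WD_r$ and $\Dens_s$ with the following property. For all $n\ge1$, all nodes $c_1,\dots,c_n>0$ and all real weights with $\nu_1+\dots+\nu_n=1$,
\[
\limsup_{\alpha\downarrow0}\ \alpha^{-1+\frac1{2r(1+s)}}\sum_{i=1}^n\nu_i\,\Bias(c_i\alpha)>0.
\]
\end{theorem}

The proof, in Appendix~\ref{app:rr}, keeps only a sparse set of frequencies. The rescaled bias then consists of isolated bumps in $\log\alpha$, and an extrapolation scheme preserves the integral of each bump.

\section{Conclusion}

For admissible systems, the Poisson--G\^ateaux condition guarantees a bias of order $\alpha^{3/4}$ and no better. Higher regularity of the same observable improves the exponent but does not reach order $\alpha$. That order is recovered once a second observable, the Poisson solution for $\Lambda$, responds in a Lipschitz way at the root. Our formula for the bias assumes nondegenerate noise and has an error of order $\alpha\log(1/\alpha)$. It does not identify the coefficient of $\alpha$ in the regular cases, and we do not address extrapolation rules that adapt to the system.

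\appendix

\section{Poisson Equations and Stationary Moments}

\subsection{Proof of Lemma~\ref{lem:poisson}}
\label{app:poisson}

We may assume $\rho<1$. Since $W_1\le W_2$, Assumption~\ref{ass:markov} and induction give
\begin{equation}
\label{eq:nstep}
W_1\bigl(P_\theta^n(x,\cdot),P_{\theta'}^n(x',\cdot)\bigr)\le(1-\rho)^nd_\X(x,x')+L_P\|\theta-\theta'\|/\rho.
\end{equation}
Consequently,
\begin{equation}
\label{eq:pi}
W_1(P_\theta^n(x,\cdot),\pi_\theta)\le D(1-\rho)^n,\qquad W_1(\pi_\theta,\pi_{\theta'})\le L_P\|\theta-\theta'\|/\rho.
\end{equation}
If $f$ has a concave increasing modulus $\omega$, Jensen's inequality under an optimal coupling yields
\begin{equation}
\label{eq:jensen}
\|\nu f-\nu'f\|\le\omega(W_1(\nu,\nu'))
\end{equation}
for all probability measures $\nu,\nu'$ on $\X$.

The moduli in the lemma satisfy $\omega(\lambda\delta)\le C\lambda^c\omega(\delta)$ for $\lambda\le1$. For $\ell$, this follows from $\ell(\lambda\delta)\le\lambda(1+\log(1/\lambda))\ell(\delta)$. By \eqref{eq:nstep}--\eqref{eq:jensen}, the $n$th term of $\cR f$ thus has supremum norm at most $C(1-\rho)^{cn}$ and modulus $C(1-\rho)^{cn}\omega$. Summation gives the convergence and the modulus of $\cR f$, and telescoping gives the Poisson equation. The last claim follows from \eqref{eq:jensen} and $\omega(L_P\delta)\le\max\{1,L_P\}\omega(\delta)$. \qed

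\subsection{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

Put $V=g(\theta_0,X_1)+\xi_1(\theta_0)$, so that $\Delta_1=\Delta_0+\alpha V$, and put $U_k=\|\Delta_k\|^2\Delta_k$.

\paragraph{Step 1: A drift inequality.}
Expanding the fourth power and using Assumption~\ref{ass:mono}, we get, from any initial state,
\begin{equation}
\label{eq:fourth}
\begin{aligned}
\E_0\|\Delta_1\|^4\le{}&(1-4\mu\alpha)\|\Delta_0\|^4+4\alpha\,\E_0\langle U_0,g(\theta_0,X_1)-\bar g(\theta_0)\rangle\\
&+C\,\E_0\bigl[\alpha^2\|\Delta_0\|^2\|V\|^2+\alpha^4\|V\|^4\bigr].
\end{aligned}
\end{equation}
We have $\|g(\theta,x)-\bar g(\theta)\|\le L_1D$ and $\E_0\|V\|^4\le C(1+\|\Delta_0\|^4)$. For small $\alpha$, Young's inequality then gives
\[
\E_0\|\Delta_1\|^4\le(1-\mu\alpha)\|\Delta_0\|^4+C\alpha.
\]
The joint chain is Feller by Assumptions~\ref{ass:g}, \ref{ass:noise} and~\ref{ass:markov}. So an invariant law exists by the Krylov--Bogolyubov argument. For any invariant law and any $R>0$,
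\[
\E[\|\Delta_0\|^4\wedge R]=\E[\|\Delta_k\|^4\wedge R]\le\E\bigl[\bigl((1-\mu\alpha)^k\|\Delta_0\|^4+C\bigr)\wedge R\bigr].
\]
Letting $k\to\infty$ and then $R\to\infty$ shows that $\E\|\Delta_0\|^4\le C$. Hence $\E\|V\|^4\le C$.

\paragraph{Step 2: The Poisson equation away from the root.}
Let
\[
Q_\theta=\sum_{n\ge1}\bigl(P_\theta^ng(\theta,\cdot)-\bar g(\theta)\bigr),\qquad\text{so that}\qquad Q_\theta-P_\theta Q_\theta=P_\theta g(\theta,\cdot)-\bar g(\theta).
\]
By \eqref{eq:nstep} and \eqref{eq:pi}, the $n$th term is bounded by $C(1-\rho)^n$ and is $C$-Lipschitz in $\theta$. With $\delta=\|\theta-\theta'\|$, it follows that
\begin{equation}
\label{eq:Q}
\|Q_\theta\|_\infty\le C,\qquad
\|Q_\theta-Q_{\theta'}\|_\infty\le C\sum_{n\ge1}\min\{\delta,(1-\rho)^n\}\le C\min\{\ell(\delta),\sqrt\delta\}.
\end{equation}

\paragraph{Step 3: The fourth moment.}
Write $m_4=\E\|\Delta_0\|^4$. The Poisson equation and stationarity give
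\begin{align*}
\E\langle U_0,g(\theta_0,X_1)-\bar g(\theta_0)\rangle
&=\E\langle U_0,Q_{\theta_0}(X_0)-Q_{\theta_0}(X_1)\rangle\\
&=\E\langle U_1-U_0,Q_{\theta_1}(X_1)\rangle+\E\langle U_0,Q_{\theta_1}(X_1)-Q_{\theta_0}(X_1)\rangle.
\end{align*}
We have $\|U_1-U_0\|\le3\alpha(\|\Delta_0\|^2+\|\Delta_1\|^2)\|V\|$. By \eqref{eq:Q} and H\"older's inequality, the last display is at most $C\alpha m_4^{1/2}+C\alpha^{1/2}m_4^{3/4}$. Taking expectations in \eqref{eq:fourth}, we obtain
\[
m_4\le C\bigl(\alpha m_4^{1/2}+\alpha^{1/2}m_4^{3/4}+\alpha^3\bigr).
\]
One of the three terms is at least $m_4/(3C)$, and in each case $m_4=\cO(\alpha^2)$.

\paragraph{Step 4: The target bias.}
Stationarity gives $\E g(\theta_0,X_1)=0$. The identity in Step~3, with a constant vector in place of $U_k$, becomes
\[
-\E\,\bar g(\theta_0)=\E[Q_{\theta_1}(X_1)-Q_{\theta_0}(X_1)].
\]
By \eqref{eq:Q} and concavity, its norm is at most $C\ell(\alpha\E\|V\|)\le C\alpha\log(1/\alpha)$. \qed

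\section{Regularity of the Response}
\label{app:response}

We use the following consequence of scaling and the equivalence of norms in finite dimension. Suppose a polynomial $T$ on $\R^d$ has degree less than $r$ and is bounded by $B$ on the ball of radius $t$. Then its homogeneous parts satisfy
\begin{equation}
\label{eq:poly}
\|T^{[k]}(v)\|\le C_{d,r}\,B\,(\|v\|/t)^k.
\end{equation}
The polynomials in Definition~\ref{def:wd} have no constant term, as one sees by setting $v=0$.

\subsection{Proof of Lemma~\ref{lem:holder}}

Let $G(v,x)=(P_{\theta^*+v}-P_*)h(x)$. This function is bounded, and it is $2\Lip(h)$-Lipschitz in $x$ for every $v$. Fix $x\ne x'$ and put $\delta=d_\X(x,x')$.

Assume $\WD_r$, which also follows from $\UWD_r$. The polynomials $T_h(\cdot,x)$ are uniformly bounded on the ball of radius $t_0$. By \eqref{eq:poly}, their coefficients are uniformly bounded. So $\Lambda$ is bounded and $\WD^*$ holds. For $\|v\|\le t\le t_0$ we have $\|T_h(v,x)-T_h(v,x')\|\le C(\delta+t^r)$. Applying \eqref{eq:poly} with $k=1$ gives
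\[
\|\Lambda(x)-\Lambda(x')\|\le C(\delta/t+t^{r-1}).
\]
The choice $t=t_0(\delta/D)^{1/r}$ proves the claim.

Assume $\WD_{\rm an}$. Cauchy's estimates give $\WD^*$ and the boundedness of $\Lambda$. Fix a real unit vector $e_0$, and let $\varphi(t)$ be a coordinate of $G(te_0,x)-G(te_0,x')$. On $[-t_0,t_0]$ we have $|\varphi|\le C\delta$, and the Taylor polynomial $\varphi_n$ of degree $n\ge1$ satisfies $|\varphi-\varphi_n|\le C4^{-n}$. Bernstein's inequality \citep{timan1963} states that $|p'(0)|\le(n/t_0)\max_{[-t_0,t_0]}|p|$ for polynomials $p$ of degree at most $n$. Therefore
\[
|\varphi'(0)|=|\varphi_n'(0)|\le Cn(\delta+4^{-n}).
\]
Taking $n=\lceil\log(e+1/\delta)\rceil$ gives $\|\Lambda(x)-\Lambda(x')\|\le C\ell(\delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:meanfield}}

Because $G$ and $\Lambda$ are bounded, \eqref{eq:wd} holds for all $v\in\R^d$ after enlarging its constant. Let $\theta=\theta^*+v$. Taylor's formula for $g$ and the bound $\|(P_\theta-P_*)g_*'\|_\infty\le C\|v\|$ give
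\begin{equation}
\label{eq:drift}
\mathcal D_\theta(x):=P_\theta\{g(\theta,\cdot)-g_*\}(x)+(P_\theta-P_*)h(x)=A(x)v+\cO(\|v\|^2),
\end{equation}
uniformly in $x$ and $v$. Invariance of $\pi_\theta$ yields $\pi_\theta g_*=\pi_\theta(h-P_*h)=\pi_\theta(P_\theta-P_*)h$. Hence $\bar g(\theta)=\pi_\theta\mathcal D_\theta$, which is the expansion in \eqref{eq:meanfield}.

The function $A$ is $1/2$-H\"older by Lemma~\ref{lem:holder}, so the bound on $m$ follows from \eqref{eq:pi} and \eqref{eq:jensen}. Thus $\bar g(\theta^*+v)=Jv+o(\|v\|)$. Assumption~\ref{ass:mono} now gives $\langle v,Jv\rangle\le-\mu\|v\|^2$. \qed

\section{Upper Bounds and Gaussian Approximation}

\subsection{Two Stationary Identities}

Define the corrected increment
\[
\tilde V:=V+q(X_1)-q(X_0)=g(\theta_0,X_1)-g_*(X_1)+h(X_1)-q(X_0)+\xi_1(\theta_0).
\]
By stationarity and Appendix~\ref{app:moments}, $\E\tilde V=0$ and $\E\|\tilde V\|^4\le C$. Let
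\[
S=P_*(hh^\top)-qq^\top+\Cov(\xi_1(\theta^*)).
\]
This is a Lipschitz function on $\X$, and $\pi_*S=\Sigma$.

\begin{lemma}
\label{lem:increment}
For an admissible system satisfying $\WD^*$,
\[
\E_0\tilde V=A(X_0)\Delta_0+\cO(\|\Delta_0\|^2),\qquad
\E_0[\tilde V\tilde V^\top]=S(X_0)+\cO(\|\Delta_0\|+\|\Delta_0\|^2).
\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:drift}, since $\E_0\tilde V=\mathcal D_{\theta_0}(X_0)$. For the second, let $V^\circ=h(X_1)-q(X_0)+\xi_1(\theta^*)$. Then $\E_0\|V^\circ\|^2\le C$ and $\E_0\|\tilde V-V^\circ\|^2\le C\|\Delta_0\|^2$. By the independence of $\xi_1$,
\[
\E_0[V^\circ V^{\circ\top}]=\int\bigl(h(y)-q(X_0)\bigr)\bigl(h(y)-q(X_0)\bigr)^\top P_{\theta_0}(X_0,\rmd y)+\Cov(\xi_1(\theta^*)).
\]
The integrand is Lipschitz in $y$. Replacing $P_{\theta_0}$ by $P_*$ costs $\cO(\|\Delta_0\|)$ and gives $S(X_0)$.
\end{proof}

\begin{lemma}
\label{lem:average}
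Let $f:\X\to\R$ be H\"older continuous, and let $F_k=F(\theta_k,X_k)$ be integrable. Then
\begin{equation}
\label{eq:average}
\E\bigl[(f(X_0)-\pi_*f)F_0\bigr]=\E\bigl[\cR f(X_1)(F_1-F_0)\bigr]+\E\bigl[(P_{\theta_0}-P_*)\cR f(X_0)\,F_0\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi=\cR f$, so that $f-\pi_*f=\phi-P_{\theta_0}\phi+(P_{\theta_0}-P_*)\phi$. Stationarity gives $\E[\phi(X_0)F_0]=\E[\phi(X_1)F_1]$. The Markov property gives $\E[P_{\theta_0}\phi(X_0)F_0]=\E[\phi(X_1)F_0]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Step 1: Proof of \eqref{eq:master}.}
Lemmas~\ref{lem:moments} and~\ref{lem:increment} give $\E[A(X_0)\Delta_0]=\cO(\alpha)$. Apply \eqref{eq:average} to the entries of $A$ and the coordinates of $\Delta_k$. We obtain
\[
J\,\Bias(\alpha)=-\alpha\,\E[\cR A(X_1)V]-\E\bigl[(P_{\theta_0}-P_*)\cR A(X_0)\,\Delta_0\bigr]+\cO(\alpha).
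\]
The first term on the right is $\cO(\alpha)$. Since $A-\Lambda$ is Lipschitz, Lemma~\ref{lem:poisson} gives $\|(P_{\theta^*+v}-P_*)\cR A\|_\infty\le\kappa(v)+C\|v\|$. As $J$ is invertible, \eqref{eq:master} follows.

The function $\kappa$ is bounded, so each estimate below needs to be proved only for small $\|v\|$. Let $\phi$ be any entry of $\cR\Lambda$. By Lemmas~\ref{lem:poisson} and~\ref{lem:holder}, $\phi$ is H\"older with exponent $\beta=1-1/r$ under $\WD_r$ or $\UWD_r$.

\paragraph{Step 2: Part (a).}
Put $\gamma=2-\frac1{r(1+s)}$. We claim that $\kappa(v)\le C\|v\|^{\gamma-1}$. For $s=0$, this is Lemma~\ref{lem:poisson}.

For $s>0$, take a Schwartz function $\mathcal K$ on $\R^m$ whose Fourier transform equals $1$ on $[-1,1]^m$. For $N\ge1$, let $\phi_N=\phi*N^m\mathcal K(N\cdot)$. Since $\int\mathcal K=1$ and $\int\nabla\mathcal K=0$,
\[
\|\phi-\phi_N\|_\infty\le CN^{-\beta},\qquad \Lip(\phi_N)\le CN^{1-\beta}.
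\]
Moreover, $\phi-\phi_N$ is orthogonal to all trigonometric polynomials of degree at most $N$ in each variable. By Jackson's theorem \citep{timan1963}, a function $p\in C^s(\T^m)$ is within $C\|p\|_{C^s}N^{-s}$ of such a polynomial in the supremum norm. Applying this to the transition densities gives $\|P_\theta(\phi-\phi_N)\|_\infty\le CN^{-\beta-s}$ for every $\theta$. Therefore
\[
\kappa(v)\le C\bigl(\|v\|N^{1-\beta}+N^{-\beta-s}\bigr).
\]
The choice $N=\|v\|^{-1/(1+s)}$ proves the claim. Now \eqref{eq:master} and $\E\|\Delta_0\|^\gamma\le C\alpha^{\gamma/2}$ prove (a).

\paragraph{Step 3: The response under $\UWD_r$.}
Let $f$ be Lipschitz and $\|v\|\le t\le t_0$. On the ball of radius $t$, the polynomial $T_f(\cdot,x)$ is bounded by $2\|f\|_\infty+K\Lip(f)t^r$. It has no constant term, so \eqref{eq:poly} gives
\begin{equation}
\label{eq:uniform}
\|(P_{\theta^*+v}-P_*)f\|_\infty\le C\,\frac{\|v\|}{t}\bigl(\|f\|_\infty+\Lip(f)t^r\bigr).
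\end{equation}
Put $t_j=2^{-j}t_0$ and $\phi^{(j)}(x)=\inf_y\{\phi(y)+d_\X(x,y)/t_j\}$. Then $\Lip(\phi^{(j)})\le1/t_j$ and
\[
0\le\phi-\phi^{(j)}\le\sup_{\delta\ge0}\{C\delta^{1-1/r}-\delta/t_j\}\le Ct_j^{r-1}.
\]
For $0<\|v\|\le t_0$, choose $n$ with $t_{n+1}<\|v\|\le t_n$, and write
\[
\phi=\phi^{(0)}+\sum_{j=1}^n\bigl(\phi^{(j)}-\phi^{(j-1)}\bigr)+\bigl(\phi-\phi^{(n)}\bigr).
\]
Apply $P_{\theta^*+v}-P_*$. The first term is Lipschitz and contributes at most $C\|v\|$. By \eqref{eq:uniform} with $t=t_j$, the $j$th difference contributes at most $C\|v\|t_j^{r-2}$. The last term contributes at most $Ct_n^{r-1}\le C\|v\|$. Thus
\[
\kappa(v)\le C\|v\|\Bigl(1+\sum_{j=1}^nt_j^{r-2}\Bigr).
\]
This is $\cO(\ell(\|v\|))$ for $r=2$ and $\cO(\|v\|)$ for $r>2$.

\paragraph{Step 4: Parts (b) and (c).}
We have $\kappa(v)\le C\ell(\|v\|)$ under $\UWD_2$ by Step~3, and under $\WD_{\rm an}$ by Lemmas~\ref{lem:poisson} and~\ref{lem:holder}. Since $t\ell(t)\le2\ell(t^2)$ and $\ell$ is concave,
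\[
\E[\|\Delta_0\|\kappa(\Delta_0)]\le C\ell(\E\|\Delta_0\|^2)\le C\alpha\log(1/\alpha).
\]
This proves (b). In each case of (c) we have $\kappa(v)\le C\|v\|$. For (i) this is Step~3, for (ii) it is Lemma~\ref{lem:poisson}, and for (iii) it follows from the boundedness of $\cR\Lambda$. Then \eqref{eq:master} gives (c). \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}
\label{app:gauss}

\paragraph{Step 1: A smoothed Stein equation.}
Write $B:B'=\sum_{i,j}B_{ij}B'_{ij}$. Let $\mathcal Lu(y)=\langle Jy,\nabla u(y)\rangle+\frac12\Sigma:\nabla^2u(y)$. The associated Ornstein--Uhlenbeck semigroup is
\[
\mathcal S_tf(y)=\E f\bigl(e^{tJ}y+M_t^{1/2}\zeta\bigr),\qquad M_t=\int_0^te^{\tau J}\Sigma e^{\tau J^\top}\rmd\tau,\qquad \zeta\sim\mathcal N(0,I).
\]
It leaves the law of $Z$ invariant. We have $\|e^{tJ}\|\le e^{-\mu t}$, and $c(t\wedge1)I\preceq M_t\preceq C(t\wedge1)I$ because $\Sigma\succ0$.

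To differentiate $\mathcal S_tf$, we differentiate the Gaussian density. Each derivative contributes a factor $\|M_t^{-1/2}e^{tJ}\|\le Ce^{-\mu t}(t\wedge1)^{-1/2}$. Derivatives of the density integrate to zero, so we may subtract the constant $f(e^{tJ}y)$ from $f$. By \eqref{eq:class}, for $k=1,2,3$,
\[
\|\nabla^k\mathcal S_tf(y)\|\le Ce^{-\mu t}(t\wedge1)^{1/4-k/2}(1+\|y\|).
\]
The case $k=1$ and the invariance of $Z$ show that $u:=-\int_\alpha^\infty(\mathcal S_tf-\E f(Z))\,\rmd t$ converges. Integrating the bounds gives
\begin{equation}
\label{eq:stein}
\|\nabla u(y)\|+\|\nabla^2u(y)\|\le C(1+\|y\|),\qquad \|\nabla^3u(y)\|\le C\alpha^{-1/4}(1+\|y\|).
\end{equation}
Since $\partial_t\mathcal S_tf=\mathcal L\mathcal S_tf$, we have $\mathcal Lu=\mathcal S_\alpha f-\E f(Z)$. Another use of \eqref{eq:class} gives
\begin{equation}
\label{eq:smoothing}
|\mathcal S_\alpha f(y)-f(y)|\le C\alpha^{1/4}(1+\|y\|)^{3/2}.
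\end{equation}

\paragraph{Step 2: One step of the chain.}
Let $\tilde Y_k=Y_k+\sqrt\alpha\,q(X_k)$. This sequence is stationary, $\E\|\tilde Y_0\|^4\le C$, and $\tilde Y_1-\tilde Y_0=\sqrt\alpha\,\tilde V$. Expand $0=\alpha^{-1}\E[u(\tilde Y_1)-u(\tilde Y_0)]$ to second order. By \eqref{eq:stein}, the remainder is at most
\[
C\alpha^{1/2}\alpha^{-1/4}\,\E\bigl[(1+\|\tilde Y_0\|+\|\tilde Y_1\|)\|\tilde V\|^3\bigr]\le C\alpha^{1/4}.
\]
Insert Lemma~\ref{lem:increment} and replace $Y_0$ by $\tilde Y_0$. By \eqref{eq:stein} and Lemma~\ref{lem:moments}, the resulting errors are $\cO(\sqrt\alpha)$. Hence
\begin{equation}
\label{eq:generator}
\E\langle A(X_0)\tilde Y_0,\nabla u(\tilde Y_0)\rangle+\tfrac12\E\bigl[S(X_0):\nabla^2u(\tilde Y_0)\bigr]=\cO(\alpha^{1/4}).
\end{equation}

\paragraph{Step 3: Averaging the coefficients.}
Apply \eqref{eq:average} to $A_{ij}$ with $F_k=\partial_iu(\tilde Y_k)\tilde Y_{k,j}$. The function $y\mapsto\partial_iu(y)y_j$ and its gradient are bounded by $C(1+\|y\|)^2$. So the first term on the right of \eqref{eq:average} is $\cO(\sqrt\alpha)$. Since $A$ is $1/2$-H\"older, Lemma~\ref{lem:poisson} bounds the second term by
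\[
C\,\E\bigl[\|\Delta_0\|^{1/2}(1+\|\tilde Y_0\|)^2\bigr]\le C\alpha^{1/4}.
\]
Next apply \eqref{eq:average} to $S_{ij}$ with $F_k=\partial_{ij}u(\tilde Y_k)$. The first term is $\cO(\alpha^{-1/4}\sqrt\alpha)$ by \eqref{eq:stein}. The second is $\cO(\sqrt\alpha)$ because $S$ is Lipschitz.

We may therefore replace $A$ by $J$ and $S$ by $\Sigma$ in \eqref{eq:generator}. This gives $\E\,\mathcal Lu(\tilde Y_0)=\cO(\alpha^{1/4})$. By \eqref{eq:smoothing}, $|\E f(\tilde Y_0)-\E f(Z)|\le C\alpha^{1/4}$. Finally, $\|\tilde Y_0-Y_0\|\le C\sqrt\alpha$, so \eqref{eq:class} gives $\E|f(\tilde Y_0)-f(Y_0)|\le C\alpha^{1/4}$. Convergence in distribution follows because every bounded Lipschitz function is a multiple of one satisfying \eqref{eq:class}. \qed

\section{Details for the Lower Bounds}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:circle}}

By \eqref{eq:summable}, $|p_\theta-1|\le\varepsilon K_0\le1/4$, and $p_\theta(x,\cdot)$ has mean one. Also,
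\begin{equation}
\label{eq:Hlip}
|H(\theta,x)-H(\theta',x')|\le K_0\bigl(|\theta-\theta'|+d_\X(x,x')\bigr).
\end{equation}
Identify $\T$ with $[0,2\pi)$. The distribution function of $P_\theta(x,\cdot)$ is
\[
y\mapsto\frac1{2\pi}\Bigl(y+\varepsilon\sum_j\frac{a_j(\theta)}{N_j}\sin(N_jy)+\varepsilon H(\theta,x)\sin y\Bigr),
\]
and its slope is at least $1/(4\pi)$. By \eqref{eq:summable} and \eqref{eq:Hlip}, the quantile functions for $(\theta,x)$ and $(\theta',x')$ differ by at most
\[
2\varepsilon K_0\bigl(2|\theta-\theta'|+d_\X(x,x')\bigr).
\]
The quantile coupling gives Assumption~\ref{ass:markov} with the stated constants.

Orthogonality of the cosines yields
\begin{equation}
\label{eq:twostep}
P_\theta\cos=\tfrac\varepsilon2H(\theta,\cdot),\qquad P_\theta\cos(N_j\,\cdot)=\tfrac\varepsilon2a_j(\theta),\qquad \tfrac\varepsilon2P_\theta H(\theta,\cdot)=b(\theta).
\end{equation}
Thus $\pi_\theta(\cos)=\pi_\theta(P_\theta^2\cos)=b(\theta)$ and $\bar g(\theta)=-\theta+b(\theta)$. We have $b(0)=0$ and $\Lip(b)\le\varepsilon^2K_0^2/2\le1/2$, so Assumptions~\ref{ass:g}--\ref{ass:noise} hold. The law $P_0(x,\cdot)$ is uniform, so $h=\cos$ and $q=0$.

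The joint chain has an everywhere positive transition density on $\R\times\T$. It is therefore irreducible with respect to Lebesgue measure and has at most one invariant law. Existence follows from Lemma~\ref{lem:moments}. Stationarity, \eqref{eq:Hlip} and \eqref{eq:twostep} give
\[
\E\theta_0=\E\cos X_1=\tfrac\varepsilon2\E H(\theta_0,X_0)=\tfrac\varepsilon2\E H(\theta_1,X_1)=\tfrac\varepsilon2\E H(\theta_0,X_1)+\cO(\alpha)=\E\,b(\theta_0)+\cO(\alpha).
\]
Under $\WD^*$ we have $\pi_*\Lambda=0$, because $H(\theta,\cdot)$ has mean zero under the uniform law. Hence $J=-1$, $\Sigma=3/2$ and $M=3/4$, and Proposition~\ref{prop:gauss} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Each circle system below satisfies $\WD^*$ and has $b\ge0$. By Lemma~\ref{lem:circle}, the probability of $1\le|Y_0|\le2$ has a positive limit. Hence, for small $\alpha$,
\begin{equation}
\label{eq:lowerprinciple}
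\Bias(\alpha)\ge c\inf\bigl\{b(\theta):\sqrt\alpha\le|\theta|\le2\sqrt\alpha\bigr\}-C\alpha.
\end{equation}

Fix an even smooth function $\eta:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Put $\psi(t)=t\eta(t)$. For every $\varrho>1$, the sum $\sum_j|\psi(\varrho^j\theta)|$ is bounded uniformly in $\theta$, by comparison with a geometric series.

The first two constructions use scales $\lambda_j\ge N_j$ with $\lambda_{j+1}\ge4\lambda_j$, and the amplitudes
\begin{equation}
\label{eq:aj}
\chi_j(\theta)=\eta(\lambda_j\theta)-\eta(\lambda_{j+1}\theta),\qquad a_j(\theta)=N_j\,\theta\,\chi_j(\theta).
\end{equation}
The function $\chi_j$ is nonnegative and is supported in $\{1/\lambda_{j+1}\le|\theta|\le2/\lambda_j\}$. Each $\theta$ lies in at most two of these sets, and $\sum_j\chi_j(\theta)=1$ for $0<|\theta|\le1/\lambda_1$. Moreover,
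\[
|a_j|\le2N_j/\lambda_j,\qquad a_j'(\theta)/N_j=\psi'(\lambda_j\theta)-\psi'(\lambda_{j+1}\theta).
\]
So the terms of \eqref{eq:summable} that involve $a_j$ have a bounded sum.

\paragraph{Part (a).}
Take $N_j=4^j$, $\lambda_j=N_j^{1+s}$, the amplitudes \eqref{eq:aj}, and $w_j(\theta)=\psi(N_j^{1/r}\theta)$. Since $\sum_jN_j^{1/r-1}<\infty$, the condition \eqref{eq:summable} holds. For $s>0$, the condition $\Dens_s$ holds because at most two of the $a_j(\theta)$ are nonzero, $|a_j|\le2N_j^{-s}$, and $\|\cos(N\cdot)\|_{C^s}\le CN^s$. Since $\psi(t)=t$ for $|t|\le1$ and $|\psi(t)-t|\le|t|$ everywhere,
\begin{equation}
\label{eq:remainder}
\sum_j\frac{|\psi(N_j^{1/r}\theta)-N_j^{1/r}\theta|}{N_j}\le|\theta|\sum_{N_j>|\theta|^{-r}}N_j^{1/r-1}\le C|\theta|^r.
\end{equation}
Thus $\WD_r$ holds. The polynomial $T_h$ is linear in $\theta$, and its coefficient is the Weierstrass function $\Lambda(x)=\frac\varepsilon2\sum_jN_j^{1/r-1}\cos(N_jx)$.

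On the support of $\chi_j$ we have $N_j^{1/r}|\theta|\le2N_j^{-1/2}\le1$, so $w_j(\theta)=N_j^{1/r}\theta$ there. With $\gamma=2-\frac1{r(1+s)}$, this gives
\begin{equation}
\label{eq:bpower}
b(\theta)=\frac{\varepsilon^2}4\,\theta^2\sum_j\lambda_j^{2-\gamma}\chi_j(\theta).
\end{equation}
On the same support, $4^{-(1+s)}\le\lambda_j|\theta|\le2$. Hence $0\le b(\theta)\le C|\theta|^\gamma$ for all $\theta$, and $b(\theta)\ge c|\theta|^\gamma$ for $|\theta|\le1/\lambda_1$. As $\gamma<2$, \eqref{eq:lowerprinciple} yields $\Bias(\alpha)\ge c\alpha^{\gamma/2}$.

\paragraph{Part (b), analytic response.}
Take $N_j=\lambda_j=2^{2^j}$, the amplitudes \eqref{eq:aj}, and
\[
w_j(\theta)=\psi_0(2^j\theta),\qquad \psi_0(z)=\frac{\sin^2z}{z}.
\]
On the real line, $|\psi_0(t)|\le\min\{|t|,1/|t|\}$ and $\psi_0'$ is bounded. Together with $\sum_j2^j/N_j<\infty$, this gives \eqref{eq:summable}. The function $\psi_0$ is entire, and $|\psi_0(z)|\le e^{2|\operatorname{Im}z|}$. On the strip $|\operatorname{Im}z|\le1/8$ we therefore have $|w_j(z)|\le e^{2^j/4}\le N_j^{1/2}$. The series for $H(z,x)$ converges uniformly on this strip, so $\WD_{\rm an}$ holds. Here
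\[
b(\theta)=\frac{\varepsilon^2}4\sum_j2^{-j}\sin^2(2^j\theta)\,\chi_j(\theta)\ge0.
\]
On the support of $\chi_j$ we have $2^j|\theta|\le1$ and $\log_2(1/|\theta|)\le2^{j+1}$. So $b(\theta)\ge c\theta^2\log(1/|\theta|)$ for $0<|\theta|\le1/4$, and \eqref{eq:lowerprinciple} gives the claim.

\paragraph{Part (b), uniform response of order two.}
Take $N_j=4^j$ and $a_j(\theta)=w_j(\theta)=\psi(2^j\theta)$. Then \eqref{eq:summable} holds, as it did for the $w_j$ in part (a). For Lipschitz $f$, the coefficients $f_N=\frac1{2\pi}\int_0^{2\pi}f(y)\cos(Ny)\,\rmd y$ satisfy $|f_N|\le\Lip(f)/N$, by integration by parts. From \eqref{eq:density},
\[
(P_\theta-P_0)f(x)=\varepsilon\sum_j\psi(2^j\theta)\Bigl(f_{N_j}+f_1\frac{\cos(N_jx)}{N_j}\Bigr).
\]
The bracket is bounded by $2\Lip(f)/N_j$, so \eqref{eq:remainder} with $r=2$ proves $\UWD_2$. Finally, for $0<|\theta|\le1/2$,
\[
b(\theta)=\frac{\varepsilon^2}4\sum_j4^{-j}\psi(2^j\theta)^2\ge\frac{\varepsilon^2}4\,\theta^2\,\lfloor\log_2(1/|\theta|)\rfloor.
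\]
Since $b\ge0$ everywhere, \eqref{eq:lowerprinciple} gives the claim.

\paragraph{Part (c).}
Let $\X$ be a point, $g(\theta)=-\theta+\frac12(1-\cos\theta)$, and $\xi_k$ standard Gaussian. This system is admissible and satisfies all three conditions of Theorem~\ref{thm:upper}(c). Its transition density is positive, so its invariant law is unique. Stationarity gives $\Bias(\alpha)=\frac12\E[1-\cos\theta_0]$. This is at least $c\alpha$, because $Y_0$ converges in distribution to $\mathcal N(0,1/2)$. \qed

\subsection{Proof of Theorem~\ref{thm:rr}}
\label{app:rr}

Use the construction from part (a), but set $a_j=0$ unless $j$ belongs to the set $\mathcal I$ of perfect squares. The conditions \eqref{eq:summable}, $\WD_r$ and $\Dens_s$ still hold. Formula \eqref{eq:bpower} becomes
\[
b(\theta)=\sum_{j\in\mathcal I}\lambda_j^{-\gamma}B(\lambda_j\theta),\qquad B(t)=\frac{\varepsilon^2}4\,t^2\bigl(\eta(t)-\eta(4^{1+s}t)\bigr),
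\]
and still $0\le b(\theta)\le C|\theta|^\gamma$. The function $B$ is even, continuous, nonnegative and not identically zero. Its support is a compact subset of $\R\setminus\{0\}$.

Fix $\tau>0$, put $\alpha=\tau\lambda_j^{-2}$, and let $j\to\infty$ in $\mathcal I$. Then $\lambda_j\theta_0=\sqrt\tau\,Y_0$. By Lemma~\ref{lem:circle}, the $j$th term of $\lambda_j^\gamma\,\E\,b(\theta_0)$ converges to
\[
\Phi(\tau):=\E B(\sqrt\tau\,Z),\qquad Z\sim\mathcal N(0,3/4).
\]
The gaps in $\mathcal I$ tend to infinity. So there are $R_j\to\infty$ such that all the other terms vanish when $1/R_j\le\sqrt\tau|Y_0|\le R_j$. Their sum is always at most $C|\sqrt\tau\,Y_0|^\gamma$. Their total contribution is thus at most
\[
C\bigl(R_j^{-\gamma}+R_j^{\gamma-2}\,\tau\,\E Y_0^2\bigr),
\]
which tends to zero. Since $\lambda_j^\gamma\alpha\to0$, Lemma~\ref{lem:circle} gives
\begin{equation}
\label{eq:bump}
\lambda_j^\gamma\,\Bias(\tau\lambda_j^{-2})\longrightarrow\Phi(\tau)\qquad\text{for every }\tau>0.
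\end{equation}

By Tonelli's theorem and the substitution $t=\sqrt\tau|Z|$,
\[
I_B:=\int_0^\infty\Phi(\tau)\,\frac{\rmd\tau}{\tau}=2\int_0^\infty B(t)\,\frac{\rmd t}{t}\in(0,\infty).
\]
The measure $\rmd\tau/\tau$ is invariant under dilations, and the weights sum to one. Therefore
\[
\int_0^\infty\sum_{i=1}^n\nu_i\Phi(c_i\tau)\,\frac{\rmd\tau}{\tau}=I_B>0.
\]
Choose $\tau$ at which the integrand is positive, and let $\alpha_j=\tau\lambda_j^{-2}$ for $j\in\mathcal I$. By \eqref{eq:bump},
\[
\alpha_j^{-\gamma/2}\sum_{i=1}^n\nu_i\,\Bias(c_i\alpha_j)\longrightarrow\tau^{-\gamma/2}\sum_{i=1}^n\nu_i\Phi(c_i\tau)>0.
\]
Since $\gamma/2=1-\frac1{2r(1+s)}$, this proves the theorem. \qed

\end{document}
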